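# Exact critical point and Ising universality in the ordered phase of polygonal Markov fields with a bending energy on Poisson and other homogeneous line tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary polygonal Markov fields with non-crossing contours on a line tessellation. The Hamiltonian consists of a cost $\beta$ per node, a cost $-\log\cos(\theta/2)$ per turn through an angle $\theta$, and an explicit term in the line activities. We assume that the activities are bounded below and that the tessellation is homogeneous on large scales. Homogeneity holds almost surely for a stationary Poisson line process with at least two directions and i.i.d. activities. We prove that the field is magnetised for every $\beta>\log 2$ and that the magnetisation vanishes like $(\beta-\log 2)^{1/8}$. The normalised correlations of any fixed number of well separated cells agree with those of the Ising model, with a power-law error that is uniform in $\beta>\log 2$ and persists in the critical limit $\beta\downarrow\log 2$. We use no correlation inequality, no periodicity and no lower bound on angles. The range $\beta<\log 2$ is not treated.

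## 1 Introduction

Polygonal Markov fields are random colourings of the plane whose interfaces are disjoint polygonal contours. They were constructed by Arak & Surgailis (1989) and proposed as priors for image segmentation by Clifford & Middleton (1989). Schreiber & Van Lieshout (2010) defined a discrete version, in which the contours run along a fixed family of lines carrying individual activities. Their leading examples are the square lattice and realisations of a Poisson line process.

Rigorous work on these fields has concentrated on two regimes. In the consistent regime there are exact formulae, and colour correlations decay exponentially. At sufficiently low temperature there is spontaneous magnetisation (Nicholls (2001), Schreiber (2005, 2008)). Nicholls' simulations suggest that the transition between the two is of Ising type, and Schreiber (2008) mentions an exact solution as a goal. To our knowledge, no critical point or critical exponent has been established for an isotropic polygonal field with non-crossing contours.

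We obtain such results within the framework of Schreiber & Van Lieshout, for a Hamiltonian that includes a particular bending energy. On every tessellation that is homogeneous in the sense of Section 2, the ordered phase ends continuously at $\beta=\log2$. The magnetisation exponent is $1/8$. On the ordered side, and in the limit $\beta\downarrow\log2$, the multi-point colour correlations are asymptotically those of the Ising model. This applies to almost every realisation of the isotropic Poisson line process.

Several ingredients are borrowed. The weight $\cos(\theta/2)$ and its Pfaffian come from the loop expansion of Wilson fermions. See Scharnhorst (1997), Gattringer (1999) and Wolff (2008) for the square lattice, where one gets a free-fermion model of Fan & Wu (1970) with known critical point. For trivalent lattices see Burda et al. (1999) and Brower & Owen (2022). Our norm bound and loop series follow the approach of Kager et al. (2013) and of Lis (2019), who located the critical point of Ising ferromagnets on circle patterns with bounded angles. The description of spin correlations by Dirac operators with branch points goes back to Sato, Miwa and Jimbo; see Palmer (2007).

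Universality of spin correlations is known for the Z-invariant ferromagnets of Baxter (1978) on isoradial graphs with bounded angles (Chelkak et al. (2023), extending Chelkak et al. (2015)). It has also been announced for weak perturbations of the square lattice Ising model (OpenAI (2026)). These results do not cover the present fields. The ban on crossings violates the FKG lattice condition, and a Poisson tessellation is aperiodic and contains arbitrarily small angles.

Our proof treats the Pfaffian matrix as an upwind finite volume scheme for the Dirac equation. An antisymmetry argument determines the behaviour at a branch point without any local computation. A high derivative in the temperature then turns convergence in operator norm into convergence of traces.

The paper is organised as follows. Section 2 defines the fields and Section 3 states the results. Section 4 gives the Pfaffian formula and the thermodynamic limit. The continuum operator is studied in Section 5 and approximated in Section 6. Section 7 completes the proofs, Section 8 gives examples, and Section 9 discusses limitations.

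## 2 Polygonal fields with a bending energy

Let $\mathcal T$ be a locally finite family of lines, no three of which are concurrent. It divides the plane into *cells*, bounded by *segments* that meet at *nodes*. Each line has an activity $\pi_l\in[\pi_-,1)$, where $\pi_->0$.

Let $D$ be a bounded open convex window. A configuration $\gamma$ in $D$ is a union of disjoint simple closed contours made of segments in $D$. Its *edges* $E(\gamma)$ are its maximal straight pieces, and its *vertices* $V(\gamma)$ are the nodes where it turns. The colour $\sigma_f$ of a cell $f$ is $+1$ (white) if an even number of contours surround $f$, and $-1$ (black) otherwise. These are the admissible configurations of Schreiber & Van Lieshout (2010) with a white boundary.

Write $N(\gamma)$ for the number of nodes on $\gamma$ and $\theta_v\in[0,\pi)$ for the angle through which $\gamma$ turns at $v$. Let $l[e]$ be the line containing the edge $e$, and write $l\sim e$ if $l$ crosses the interior of $e$. Put

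$$
\mathcal H_\beta(\gamma)=\beta N(\gamma)+\sum_{e\in E(\gamma)}\sum_{l\sim e}\log\frac{\pi_{l[e]}+\pi_l}{2\pi_{l[e]}}+\sum_{v=l\cap l'\in V(\gamma)}\log\frac{\pi_l+\pi_{l'}}{2\cos(\theta_v/2)} .
$$

The polygonal field with this Hamiltonian gives $\gamma$ a probability proportional to

$$
e^{-\mathcal H_\beta(\gamma)}\prod_{e\in E(\gamma)}\pi_{l[e]}
=\prod_{vw\subset\gamma}a_{vw}\prod_{v\in\gamma}\frac{2e^{-\beta}}{W_v}\cos\frac{\theta_v}{2}. \tag{1}
$$

Here $a_{vw}=\pi_l$ for a segment $vw\subset l$, and $W_v=\frac12\sum_w a_{vw}$. Each factor depends only on the colours around one node, so the field is Markov.

We shall work on the dual tiling of de Bruijn (1981). Place the origin inside a cell, and let $\nu_l$ be the unit normal of $l$ pointing away from the origin. Define

$$
\zeta(f)=\sum_{l\text{ separates }f\text{ from }0}\pi_l\,\nu_l .
$$

This is the gradient on $f$ of a piecewise linear convex function $\Phi$. The subdifferential of $\Phi$ at $v=l\cap l'$ is a parallelogram $T_v$ with side lengths $\pi_l,\pi_{l'}$. We call it a *tile* and denote its area by $A_v$.

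The tiles have disjoint interiors, and their corners are the points $\zeta(f)$. For a segment $vw$, the tiles $T_v$ and $T_w$ share a side of length $a_{vw}$. The outward normal of $T_v$ on this side is the unit vector $\nu_{vw}$ pointing from $v$ to $w$.

Let $B(z,r)$ denote the disc with centre $z$ and radius $r$, and put $B(r)=B(0,r)$. We call $\mathcal T$ *homogeneous* if there are $\kappa,\delta>0$ with the following properties.

**(H1)** The tiles cover the plane. The largest number of tiles meeting a unit disc centred in $B(R)$ is $R^{o(1)}$ as $R\to\infty$.

**(H2)** For all large $R$, the nodes whose tiles meet $B(R)$ are covered by disjoint finite sets of nodes, called *blocks*. For each block $\mathcal B$, the union of its tiles has diameter at most $R^{1/100}$, and
$$\Big|\sum_{v\in\mathcal B}(W_v-\kappa A_v)\Big|\le R^{-\delta}\sum_{v\in\mathcal B}W_v .$$

We parametrise the temperature by
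$$h=\kappa\,(e^\beta/2-1),$$
so that $2e^{-\beta}=(1+h/\kappa)^{-1}$, and $h>0$ means $\beta>\log 2$.

## 3 The ordered phase and its critical point

Throughout, $c$ and $C$ are positive constants that may change from line to line. As an exponent, $c<1/2$ depends only on $\delta$.

**Theorem 1** *On a homogeneous tessellation the field (1) has the following properties.*

**Order:** *For every $\beta>\log2$ and every finite set $F$ of cells, the limit*
$$M_F(h)=\lim_{D\uparrow\mathbb R^2}\mathbb E\prod_{f\in F}\sigma_f$$
*exists and is strictly positive.*

**Magnetisation exponent:** *There are constants $b_F\in(0,\infty)$ such that, for fixed $F$ and $h\downarrow0$,*
$$
M_F(h)=\begin{cases}b_F\,h^{1/8}\,(1+O(h^c)),&|F|\text{ odd},\\ b_F\,(1+O(h^c)),&|F|\text{ even}.\end{cases}
$$

**Continuous transition:** *The infinite volume fields with white and with black boundary are distinct for $\beta>\log2$. As $\beta\downarrow\log 2$ they converge to the same colour-symmetric field, which we call the critical field.*

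The right-hand side of (1) also makes sense on the honeycomb lattice with $a_{vw}=1$. The tiles are then unit equilateral triangles, and (H1), (H2) hold with $\kappa=2\sqrt3$. Each contour segment receives the weight
$$y=(\sqrt3+h/2)^{-1}.$$
This is the plus phase of the Ising model on the triangular lattice with coupling $-\frac12\log y$. We mark its quantities with $\triangle$. By Potts (1952), its magnetisation is

$$
M^\triangle(h)=\Big(1-\frac{16y^6}{(1-y^2)^3(1+3y^2)}\Big)^{1/8}=b^\triangle h^{1/8}(1+O(h)). \tag{2}
$$

**Theorem 2** *Let $\mathcal T$ be homogeneous, and fix $n\ge2$ and $\Lambda\ge1$. Let $F$ consist of $n$ cells whose points $\zeta(f)$ lie in $B(\Lambda d)$, at mutual distances at least $d$. Let $F^\triangle$ consist of nearest sites of the triangular lattice. For all large $d$ and all $h>0$,*
$$
\left|\log\frac{M_F(h)}{\prod_{f\in F}M_f(h)}-\log\frac{M^\triangle_{F^\triangle}(h)}{M^\triangle(h)^n}\right|\le Cd^{-c},
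$$
*where $C$ does not depend on $F$, $d$ or $h$.*

**Corollary 1** *Under the assumptions of Theorem 2, with $n$ even, the correlations of the critical field satisfy*
$$b_F=(1+O(d^{-c}))\,M^\triangle_{F^\triangle}(0)\prod_{f\in F}\frac{b_f}{b^\triangle}.$$
*For $n=2$ this gives $b_{\{f,g\}}\sim c_*\,b_fb_g\,|\zeta(f)-\zeta(g)|^{-1/4}$ as $d\to\infty$, with $c_*$ independent of the tessellation.*

**Proof** Let $h\downarrow0$ in Theorem 2, using the right continuity of the Ising plus state in the coupling. By Theorem 1.1 of Chelkak et al. (2023), the critical two-point function of the triangular lattice is asymptotic to a constant times the distance to the power $-1/4$. $\square$

The same theorem of Chelkak et al. identifies the two-point limit at fixed $h|\zeta(f)-\zeta(g)|$ with the Painlevé III scaling function of Wu et al. (1976).

Sections 4–7 prove Theorems 1 and 2. All their arguments apply to the honeycomb lattice as well.

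## 4 Solvability and the thermodynamic limit

For $\nu=(\cos\alpha,\sin\alpha)$ put
$$
\Gamma(\nu)=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix},\qquad P_\nu=\frac{1+\Gamma(\nu)}2,\qquad \xi(\alpha)=\Big(\cos\frac\alpha2,\sin\frac\alpha2\Big).
$$
Then $P_\nu$ is the orthogonal projection onto $\xi(\alpha)$. If $J$ is the rotation through $\pi/2$, we have $P_\nu+P_{-\nu}=1$ and $JP_\nu=P_{-\nu}J$. On $\mathbb R^2$-valued functions of the nodes define
$$(H\psi)_v=\sum_w a_{vw}P_{-\nu_{vw}}\psi_w .$$

**Proposition 1** *Restrict $H$ and the contours to a finite set of nodes. For arbitrary numbers $a_{vw}=a_{wv}$ and $t_v$,*
$$
\Big(\sum_\gamma\prod_{vw\subset\gamma}a_{vw}\prod_{v\in\gamma}t_v\cos\frac{\theta_v}2\Big)^2=\det(1-tH).
$$

**Proof** We may assume that all $t_v\neq0$. The matrix $J(t^{-1}-H)$ is antisymmetric. Write its Pfaffian as a Berezin integral with two anticommuting variables per node. Since $P_\nu$ has rank one, a segment contributes a product of two linear forms, one at each end, and can be used at most once. Each node is saturated either by its diagonal term or by exactly two segments. After division by the purely diagonal term, the Pfaffian is therefore a sum over families of disjoint cycles, with one factor per cycle. The square of this sum is $\det(1-tH)$.

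To find the factor of a cycle, delete all other segments. Closed walks cannot backtrack, because $P_\nu P_{-\nu}=0$. Expanding $\log\det$ thus gives $\det(1-tH)=(1-\tau)^2$, where
$$\tau=\prod a_{vw}\prod t_v\cdot\operatorname{tr}\prod P_\nu$$
and the projections are taken in order along the cycle. The required factor is $-\tau$. A simple closed polygon has total turning $\pm2\pi$, and $\xi(\alpha\pm2\pi)=-\xi(\alpha)$. Hence $\operatorname{tr}\prod P_\nu=-\prod\cos(\theta_v/2)$. $\square$

A *cut* for $F$ is a set of tile sides whose points of odd degree are exactly $\zeta(F)$. For example, one can add modulo two a path to infinity from each of these points. Put $\varepsilon_{vw}=-1$ if the common side of $T_v$ and $T_w$ is in the cut, and $\varepsilon_{vw}=1$ otherwise. Then $\prod_{f\in F}\sigma_f=\prod_{vw\subset\gamma}\varepsilon_{vw}$.

Let $H_F$ be $H$ with $a_{vw}$ replaced by $\varepsilon_{vw}a_{vw}$. Put $\mathsf D_F=W-H_F$ and $\nabla_{vw}\varphi=\varphi_v-\varepsilon_{vw}\varphi_w$.

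The two segments of a line at a node point in opposite directions and carry the same activity. Hence $\sum_wa_{vw}\nu_{vw}=0$, that is, $\sum_wa_{vw}P_{\pm\nu_{vw}}=W_v$. By the Cauchy–Schwarz inequality, $\tilde H_F=W^{-1/2}H_FW^{-1/2}$ has norm at most one. Moreover,

$$
\langle\varphi,\mathsf D_F\varphi\rangle=\tfrac12\sum_{vw}a_{vw}|\nabla_{vw}\varphi|^2,\qquad \langle J\mathsf D_F\varphi,\varphi\rangle=0, \tag{3}
$$
where each segment is counted once.

Take $t_v=x_v/W_v$, where the complex numbers $x_v$ satisfy $|x_v|\le q<1$ and vanish outside a finite set. By Proposition 1, the logarithm of the expectation of $\prod_{f\in F}\sigma_f$ under these weights is

$$
L_F(x)=-\sum_{j\ge1}\frac1{2j}\sum_v\operatorname{tr}\big[(x\tilde H_F)^j-(x\tilde H_\emptyset)^j\big]_{vv}. \tag{4}
$$

Each trace is at most $4q^j$ in modulus. It involves only closed walks of length $j$ from $v$ that wind around a cell of $F$. It therefore vanishes unless $T_v$ is within distance $Cj$ of $\zeta(F)$, and by (H1) there are polynomially many such $v$.

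Dominated convergence now proves the **Order** statement. It also shows that $L_F(h):=\log M_F(h)$ is given by (4) with $x_v\equiv(1+h/\kappa)^{-1}$, and is analytic for $\operatorname{Re}h>0$.

## 5 The Dirac operator with branch points

Let $Z=\{z_1,\dots,z_n\}$ be points at mutual distances at least $\varrho$, where $0<\varrho\le1$, and fix a cut for them. A *twisted* function is an $\mathbb R^2$-valued function that changes sign across the cut. Its derivatives are taken after undoing the sign change locally. Changing the cut amounts to multiplying by a function with values $\pm1$.

Unmarked norms of functions on the plane are $L^2$ norms. Let $\mathbb H$ be the closure of the smooth twisted functions with compact support in $\mathbb R^2\setminus Z$, for the norm $\|u\|_{\mathbb H}^2=\|u\|^2+\|\nabla u\|^2$. The operator
$$\mathcal D=\Gamma((1,0))\,\partial_1+\Gamma((0,1))\,\partial_2$$
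is formally antisymmetric and its square is the Laplacian. Hence $\|(1+\mathcal D)u\|=\|u\|_{\mathbb H}$ on $\mathbb H$.

In polar coordinates $(r,\alpha)$ at $z_i$, write $u=r^{-1/2}(p\,\xi+q\,J\xi)$, with $p$ and $q$ periodic in $\alpha$. Then

$$
\mathcal Du=r^{-1/2}\big[(\partial_rp+r^{-1}\partial_\alpha q)\,\xi+(-\partial_rq+r^{-1}\partial_\alpha p)\,J\xi\big]. \tag{5}
$$

Fix a smooth $\eta_0$ that equals one near $0$ and vanishes beyond $1/8$. The *singular function* at $z_i$ is
$$u_i=\eta_0(r/\varrho)\,r^{-1/2}J\xi(\alpha).$$
Finally, put $U=\bigcup_iB(z_i,\varrho/2)$ and $\|g\|_*=\|g\|_{L^2(U^c)}+\varrho^{1/2}\|g\|_{L^2(U)}$.

**Lemma 1** *Every $g\in L^2$ can be written uniquely as $g=(1+\mathcal D)u$ off $Z$, with $u=u_0+\sum_i\mu_iu_i$, $u_0\in\mathbb H$ and $\mu\in\mathbb R^n$. Put $K_Zg=u$. The following hold with constants depending only on $n$.*

*(a) $\|u\|+|\mu|+\|u_0\|+\varrho^{1/2}\|\nabla u_0\|\le C\|g\|_*$.*

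*(b) For $\ell\ge1$, the $j$-th singular value of $\mathbf 1_{B(\ell)}K_Z$ is at most $C\ell^{1/2}j^{-1/4}$.*

*(c) If $n\le1$, then $\langle Jg,K_Zg\rangle=0$.*

*(d) Let $Z'$ be another such set, with $|z_i'-z_i|\le\epsilon\varrho$ for a small $\epsilon$. Then $\|SK_{Z'}S^{-1}-K_Z\|\le C\epsilon$. Here $S$ is, up to a sign function, composition with a diffeomorphism that is the identity outside $U$, and $\|S^{\pm1}\|\le2$.*

**Proof** Let $u$ have the stated form. Put $g=(1+\mathcal D)u$ and $\lambda=\int|u||g|$. By (5), $\langle u_i,\mathcal Du_i\rangle=\pi$, so

$$
\|u\|^2+\pi|\mu|^2=\langle u,g\rangle\le\lambda .
$$

Suppose first that $u_0$ is smooth with compact support off $Z$. The complex function $\phi=u^{(1)}-iu^{(2)}$ satisfies $2|\bar\partial\phi|=|\mathcal Du|$. Its square is single-valued, has compact support, and equals $-\mu_i^2/(z-z_i)$ near $z_i$. Thus $\bar\partial(\phi^2)$ is a measure of total variation at most
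$$\int|u||g-u|+\pi|\mu|^2\le2\lambda .$$
Since $\phi^2$ is the Cauchy transform of this measure,

$$
\|u\|^2_{L^2(B(z,t))}\le4t\lambda\quad\text{for every disc }B(z,t). \tag{6}
$$

By density this holds for all $u_0\in\mathbb H$. Splitting $\lambda$ over $U$ and $U^c$ gives $\lambda\le C\lambda^{1/2}\|g\|_*$, so $\lambda\le C\|g\|_*^2$. Together with $\|u_i\|\le C$ and
$$\|u_0\|_{\mathbb H}\le\|g\|+C\varrho^{-1/2}|\mu|,$$
this proves (a). It also proves uniqueness, and that the range of $1+\mathcal D$ is closed.

Let $\phi\in L^2$ be orthogonal to this range. Off $Z$ it is smooth, with $\mathcal D\phi=\phi$ and hence $\Delta\phi=\phi$. Separate variables near $z_i$. Among the singular Bessel functions of half-integer order, only that of order $1/2$ is square integrable. So the polar components $p,q$ of $\phi$ extend continuously to $r=0$, with $r\partial_rp\to0$ and $r\partial_rq\to0$. By (5), their limits $p_i,q_i$ do not depend on $\alpha$, and the angular mean of $q$ is $q_ie^{-r}$. Therefore
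$$0=\langle\phi,(1+\mathcal D)u_i\rangle=2\pi q_i .$$
Green's formula gives $\|\phi\|^2=\langle\phi,\mathcal D\phi\rangle=\pi\sum_i(q_i^2-p_i^2)\le0$. Hence the range is all of $L^2$.

For (b), take $t\le1$. Let $\eta$ be a cut-off that vanishes within $2t$ of $Z$, equals one beyond $4t$, and has $|\nabla\eta|\le C/t$. By (6),
$$\|(1-\eta)u\|\le Ct^{1/2}\|g\|,\qquad \|\eta u\|_{\mathbb H}=\|(1+\mathcal D)(\eta u)\|\le Ct^{-1/2}\|g\| .$$
Replace $\eta u$ by its locally untwisted means on squares of side $t$. By the Poincaré inequality, this approximates $\mathbf 1_{B(\ell)}K_Z$ within $Ct^{1/2}$ by an operator of rank at most $C\ell^2/t^2$.

For (c), note that $J(1+\mathcal D)$ is formally antisymmetric. This disposes of all terms involving $u_0$. The remaining term vanishes because $(1+\mathcal D)u_1$ is pointwise parallel to $u_1$.

For (d), choose a diffeomorphism that translates $B(z_i,\varrho/4)$ onto $B(z_i',\varrho/4)$ and whose derivative is within $C\epsilon$ of the identity. Then $S(1+\mathcal D)S^{-1}=1+\mathcal D+\mathcal R$, where $\mathcal Ru$ is supported in $U$ and $\|\mathcal Ru\|\le C\epsilon\|\nabla u_0\|$. By (a), $\|\mathcal RK_Zg\|_*\le C\epsilon\|g\|_*$. The claim follows from $SK_{Z'}S^{-1}=K_Z(1+\mathcal RK_Z)^{-1}$. $\square$

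## 6 Approximation on the dual tiling

Fix $n=|F|$ and $\Lambda$. Let $d$ be large, $\zeta(F)\subset B(\Lambda d)$ and $0<h\le(\log d)^2/d$. We consider two cases.

**Case A:** $n\le1$ or $h\le d^{-40}$. Let $F'$ consist of one cell of $F$ if $n$ is odd, and be empty if $n$ is even. Put $\varrho=1$. Choose the cuts for $F$ and $F'$ so that they agree outside $B(2\Lambda d)$.

**Case B:** $n\ge2$, $h>d^{-40}$, and the points of $\zeta(F)$ are at mutual distances at least $d$. Put $F'=F$ and $\varrho=\min(hd,1)$.

Shrink the tiling by the factor $h$. Put $Z=h\zeta(F')$, $K=K_Z$ and $\ell=\log^3(1/h)$. Note that $h\zeta(F)\subset B(\ell/2)$.

Discrete functions will vanish outside the set $\Omega$ of nodes $v$ such that $hT_v$ meets $B(1/h)$. Let $\iota\varphi$ be the function equal to $\varphi_v$ on $hT_v$. For a function $u$ on the plane, let $(Qu)_v$ be its mean over $hT_v$. Define

$$
\rho_v=h^2W_v/\kappa,\qquad \mathcal E(\varphi)=\langle\varphi,h\mathsf D_F\varphi\rangle,\qquad \|\varphi\|_h^2=\mathcal E(\varphi)+\sum_v\rho_v|\varphi_v|^2 .
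$$

Then $\|\iota\varphi\|\le C\|\varphi\|_h$. Let $G$ be the inverse of $h\mathsf D_F+\rho$ on $\Omega$, and put $K_h=\iota G\iota^*$. By the definition of $\|\cdot\|_h$,

$$
|\langle\varphi,r\rangle|\le\epsilon\|\varphi\|_h\ \text{ for all }\varphi\quad\Longrightarrow\quad\|Gr\|_h\le\epsilon,\quad\|G^Tr\|_h\le\epsilon. \tag{7}
$$

The first lemma compares the weights $\rho_v$ with area.

**Lemma 2** *(a) If $|\chi|\le1$ and $|\nabla\chi|\le1$, then*
$$\Big|\sum_v\rho_v(Q\chi)_v\,\varphi_v\cdot\psi_v-\int\chi\,\iota\varphi\cdot\iota\psi\Big|\le Ch^c\|\varphi\|_h\|\psi\|_h .$$

*(b) Let $V\subset\mathbb R^2$ and let $V^+$ be its $h^{1/2}$-neighbourhood. Let $\mathcal E_{V^+}$ be the part of the sum (3) for $\mathcal E$ that comes from tiles in $V^+$. Then*
$$\sum_{v:\,hT_v\cap V\ne\emptyset}\rho_v|\varphi_v|^2\le4\|\iota\varphi\|^2_{L^2(V^+)}+h^{1/2}\mathcal E_{V^+}(\varphi).$$

**Proof** Use the blocks of (H2) with $R=h^{-2}$. Enclose the unscaled tiles of a block $\mathcal B$ in a disc of radius $2h^{-1/50}$. Let $\mathcal B^+$ be the set of segments both of whose tiles meet this disc. These segments connect all nodes of $\mathcal B$. Put $m=h^{-1/20}$. By (H1), $|\mathcal B^+|\le m$, and the blocks $\mathcal B$ for which $\mathcal B^+$ contains a given segment have at most $m$ nodes in total.

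Put $g_v=(Q\chi)_v\,\varphi_v\cdot\psi_v$. The difference in (a) is $\sum_v(\rho_v-h^2A_v)g_v$. On each block, compare $g$ with its value of least modulus. This bounds the difference by
$$h^{2\delta}\sum_v\rho_v|g_v|+Ch^2m\sum_{vw}|g_v-g_w| .$$
Furthermore,
$$|g_v-g_w|\le|\nabla_{vw}\varphi||\psi_v|+|\varphi_w||\nabla_{vw}\psi|+Ch|\varphi_v||\psi_v| .$$
By (3), the second term of the bound is thus at most $Cmh^{1/2}\|\varphi\|_h\|\psi\|_h$. This proves (a).

For $v,v'\in\mathcal B$ we have $|\varphi_v|^2\le2|\varphi_{v'}|^2+2m\sum_{\mathcal B^+}|\nabla\varphi|^2$. Average over $v'$ with weights $A_{v'}$, multiply by $\rho_v$, and sum over $v$ in the relevant blocks. Since $\sum_{\mathcal B}\rho_v\le2h^2\sum_{\mathcal B}A_v$ and $Chm^2\le h^{1/2}$, we obtain (b). $\square$

The next lemma adapts the usual consistency estimate for upwind schemes (see Vila & Villedieu (2003)) to thin tiles and branch points.

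**Lemma 3** *Let $u\in\mathbb H$ be supported in $B(1/(2h))$. Then, for all $\varphi$,*
$$
\|\iota Qu-u\|+\mathcal E(Qu)^{1/2}\le\epsilon,\qquad|\langle\varphi,h\mathsf D_FQu\rangle-\langle\iota\varphi,\mathcal Du\rangle|\le\epsilon\,\mathcal E(\varphi)^{1/2}.
$$
*If $F'=F$ one may take $\epsilon=h^{1/2-o(1)}\|\nabla u\|$. In Case A one may take $\epsilon=Ch^{1/8}\|u\|_{\mathbb H}$.*

**Proof** Suppose first that $F'=F$, and put $\psi=Qu$. The Poincaré inequality for convex sets gives $\|\iota\psi-u\|\le Ch\|\nabla u\|$.

Let $u_{vw}$ be the mean of $u$ over the common side of $hT_v$ and $hT_w$, taken from inside $hT_v$. Thus $u_{wv}=\varepsilon_{vw}u_{vw}$. We claim that

$$
|\psi_v-u_{vw}|\le C\|\nabla u\|_{L^2(B_v)}, \tag{8}
$$
where $B_v$ is a disc of radius $Ch$ containing $hT_v$.

Consider an ordinary $H^1$ function on such a disc. By the trace and Poincaré inequalities, its mean over a line segment of length at least $\pi_-h$ differs from its mean over the disc by at most the right-hand side of (8). The mean over a tile, however thin, is an average of such segment means. For equilateral triangles the Poincaré inequality suffices. This proves (8) when the disc contains no branch point.

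If the disc contains a branch point, enlarge it to a disc centred at that point and apply the same argument to $|u|$. Antiperiodicity in the angle gives $\|u\|_{L^2(B_v)}\le Ch\|\nabla u\|_{L^2(B_v)}$. Both $|\psi_v|$ and $|u_{vw}|$ then obey the bound in (8).

By (H1) the discs $B_v$ overlap at most $h^{-o(1)}$ times, so (8) gives the bound on $\mathcal E(\psi)$. The divergence theorem gives
$$
(h\mathsf D_F\psi)_v-\int_{hT_v}\mathcal Du=h\sum_wa_{vw}r_{vw},\qquad
r_{vw}=P_{\nu_{vw}}(\psi_v-u_{vw})-P_{-\nu_{vw}}(\varepsilon_{vw}\psi_w-u_{vw}).
$$
Since $r_{wv}=-\varepsilon_{vw}r_{vw}$, pairing with $\varphi$ yields $h\sum_{vw}a_{vw}\,r_{vw}\cdot\nabla_{vw}\varphi$. Now apply (8) and the Cauchy–Schwarz inequality.

It remains to treat $F'\ne F$, where $h\le d^{-40}$. The two cuts differ only among the tiles meeting the unscaled disc $B(2\Lambda d)$. These tiles form a connected set $X$ with at most $d^3$ elements. The set $X$ contains the cycle around a cell of $F$, along which $\prod\varepsilon_{vw}=-1$. Hence
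$$\max_X|\varphi|\le Cd^{3/2}(\mathcal E(\varphi)/h)^{1/2}.$$
The Sobolev embedding into $L^8$ and the comparison of means above give $\max|\psi|\le Ch^{-1/4}\|u\|_{\mathbb H}$.

It follows that the energy of $\varphi$ for the cut of $F'$ is at most $Cd^6\mathcal E(\varphi)$. The two energies of $\psi$ differ by at most $Cd^3h^{1/2}\|u\|^2_{\mathbb H}$. Also,
$$|\langle\varphi,h(\mathsf D_F-\mathsf D_{F'})\psi\rangle|\le Cd^{9/2}h^{1/4}\|u\|_{\mathbb H}\,\mathcal E(\varphi)^{1/2}.$$
Combine these with the result for $F'$ and use $d\le h^{-1/40}$. $\square$

**Proposition 2** *In Cases A and B, $\ \|\mathbf 1_{B(3\ell)}(K_h-K)\mathbf 1_{B(3\ell)}\|\le Ch^c$.*

**Proof** Let $u_0\in\mathbb H$ be such that $(1+\mathcal D)u_0$ is supported in $B(3\ell)$. Take a cut-off $\eta$ equal to one on $B(1/(4h))$, supported in $B(1/(2h))$, with $|\nabla\eta|\le Ch$. Put $\psi_0=Q(\eta u_0)$. Lemmas 2 and 3 give

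$$
\|\iota\psi_0-\eta u_0\|\le\epsilon_0,\qquad|\langle\varphi,(h\mathsf D_F+\rho)\psi_0\rangle-\langle\iota\varphi,(1+\mathcal D)u_0\rangle|\le\epsilon_0\|\varphi\|_h. \tag{9}
$$

Here $\epsilon_0=Ch^c\|u_0\|_{\mathbb H}$ in Case A, and $\epsilon_0=Ch^c\|u_0\|+h^{1/2-o(1)}\|\nabla u_0\|$ in Case B.

*Case A.* On $L^2(B(3\ell))$ consider the form
$$b(g,g')=\langle Jg',(K_h-K)g\rangle .$$
It is antisymmetric, by (3) and Lemma 1(c). The functions $g$ with $Kg\in\mathbb H$ form a closed subspace $\mathcal V$ of codimension at most one. By (7) and (9), $|b(g,g')|\le Ch^c\|g\|\|g'\|$ whenever $g\in\mathcal V$. By antisymmetry the same holds whenever $g'\in\mathcal V$. Finally, $b$ vanishes on $\mathcal V^\perp\times\mathcal V^\perp$, because $\dim\mathcal V^\perp\le1$. This proves Case A.

*Case B.* We first construct discrete versions of the singular functions. Put $h'=h/\varrho=\max(h,1/d)$, so that $h'\le h^{1/40}$. Work for the moment at mesh $h'$ with a single cell $f_i\in F$. This falls under Case A.

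Let $u_*$ be the singular function of unit scale at $z=h'\zeta(f_i)$, and put $\psi_*=G\iota^*(1+\mathcal D)u_*$. Then $\|\psi_*\|_{h'}\le C$ and $\|\iota\psi_*-u_*\|_{L^2(B(z,1))}\le Ch'^c$.

Put $\psi=(Q\eta_1)\psi_*$, where the cut-off $\eta_1$ equals one on $B(z,1/4)$ and is supported in $B(z,1/3)$. At a node $v$, the commutator of $h'\mathsf D$ with this cut-off, applied to $\psi_*$, is at most $Ch'^2\sum_{w\sim v}|\psi_{*,w}|$. It is supported in the annulus $1/5<r<3/8$, where $u_*=0$. By Lemma 2(b), its pairing with any $\varphi$ is at most $Ch'^c\|\varphi\|_{h'}$. So $\|\psi\|_{h'}\le C$ by (7), and $\|\iota\psi-u_*\|\le Ch'^c$. Removing the zeroth order terms by Lemma 2(a), we get
$$|\langle\varphi,h'\mathsf D\psi\rangle-\langle\iota\varphi,\mathcal Du_*\rangle|\le Ch'^c\|\varphi\|_{h'} .$$

The left-hand side is unchanged if $\varphi$ is multiplied by a cut-off equal to one on $B(z,3/8)$ and supported in $B(z,2/5)$. By Lemma 2(b), we may therefore replace $\|\varphi\|_{h'}$ by
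$$\mathcal E_{B(z,1/2)}(\varphi)^{1/2}+\|\iota\varphi\|_{L^2(B(z,1/2))}.$$
The estimate is now local. On this disc, a change of signs of tiles identifies the cut for $f_i$ with the cut for $F$.

Return to mesh $h$ and put $\psi_i=\varrho^{-1/2}\psi$. By scaling, $\|\psi_i\|_h\le C$ and $\|\iota\psi_i-u_i\|\le Ch^c$. Using Lemma 2(a) to restore the zeroth order terms,

$$
|\langle\varphi,(h\mathsf D_F+\rho)\psi_i\rangle-\langle\iota\varphi,(1+\mathcal D)u_i\rangle|\le Ch^c\big(\|\varphi\|_h+\varrho^{-1/2}\|\iota\varphi\|_{L^2(U)}\big). \tag{10}
$$

Now let $g,g'\in L^2(B(3\ell))$ with $\|g'\|=1$, and write $Kg=u_0+\sum\mu_iu_i$. By Lemma 1(a),
$$\epsilon_0\le C\big(h^c+h^{-o(1)}h'^{1/2}\big)\|g\|_*\le Ch^c\|g\|_* .$$
Take $\varphi=G^T\iota^*g'$ and put $Y=\varrho^{-1/2}\|\iota\varphi\|_{L^2(U)}$. Then $\|\varphi\|_h\le C$ and $\langle\iota\varphi,g\rangle=\langle g',K_hg\rangle$. Also $\langle\varphi,(h\mathsf D_F+\rho)\psi\rangle=\langle g',\iota\psi\rangle$ for every $\psi$. Applying (9) and (10) to $\psi=\psi_0+\sum\mu_i\psi_i$ gives

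$$
|\langle g',(K_h-K)g\rangle|\le Ch^c(1+Y)\|g\|_* . \tag{11}
$$

For $g=\varrho^{-1}\mathbf 1_U\,\iota\varphi$ we have $\|g\|_*=Y$ and $\langle g',K_hg\rangle=Y^2$. So (11) and Lemma 1(a) give $Y^2\le CY+Ch^c(1+Y)Y$, whence $Y\le C$. With this bound, (11) is the assertion. $\square$

## 7 Comparison with the Ising model

Let $\chi$ be the radial function that equals one on $B(\ell)$, vanishes outside $B(2\ell)$, and is linear in the radius in between.

**Proposition 3** *There is an even integer $k$, depending only on $\delta$, such that in Cases A and B*
$$
h^kL_F^{(k)}(h)=-\frac{(k-1)!}2\Big[\operatorname{tr}(\chi K_{Z'})^k-\operatorname{tr}(\chi K_\emptyset)^k\Big]+O(h^c).
$$
*Here $Z'$ is any $\varrho$-separated set obtained by moving each point of $Z$ by at most $h$.*

**Proof** Write $\chi_v=(Q\chi)_v$. For complex $|z|\le1/2$, compare the series (4) for two choices of weights:
$$x_v=\big(1+(1+z)h/\kappa\big)^{-1}\qquad\text{and}\qquad x_v=\mathbf 1_\Omega(v)\big(1+(1+z\chi_v)h/\kappa\big)^{-1}.$$
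The terms with $j\le c\ell/h$ coincide, because the contributing walks stay where $\chi_v=1$. In both series $|x_v|\le(1+h/(2\kappa))^{-1}$, so the remaining terms sum to $O(h^{-C}e^{-c\ell})=O(h)$.

The second series is half the logarithm of the ratio of $\det(h\mathsf D+\rho+z\chi\rho)$ for $F$ and for $\emptyset$. Cauchy's estimate for the $k$-th derivative at $z=0$ therefore gives, for even $k$,

$$
h^kL_F^{(k)}(h)=-\frac{(k-1)!}2\Big[\operatorname{tr}(G_F\chi\rho)^k-\operatorname{tr}(G_\emptyset\chi\rho)^k\Big]+O(h). \tag{12}
$$

It remains to compare each trace with its continuum counterpart. We use the Schatten norms $\|\cdot\|_p$ with $p=k/2$. The integer $p\ge8$ is chosen so large that $3/p\le c/2$ for each of the exponents $c$ in the operator norm bounds below.

Put $X=\chi K_h\mathbf 1_{B(3\ell)}$ and $X'=\chi K_{Z'}\mathbf 1_{B(3\ell)}$. By (H1), the rank of $X$ is at most $h^{-3}$. Proposition 2 and Lemma 1(d), with $\epsilon=h/\varrho$, give $\|SXS^{-1}-X'\|\le Ch^c$. Here $S$ commutes with $\chi$ and with $\mathbf 1_{B(3\ell)}$. By Lemma 1(b),
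$$
\|SXS^{-1}-X'\|_p^p\le2h^{-3}(Ch^c)^p+C\ell^{p/2}\sum_{j>h^{-3}}j^{-p/4}.
$$
Thus $\|SXS^{-1}-X'\|_p\le C\ell^{1/2}h^{c/2}$, while $\|X'\|_p+\|X\|_p\le C\ell^{1/2}$. Hölder's inequality shows that $\operatorname{tr}X^k-\operatorname{tr}X'^k$ is bounded by a positive power of $h$.

Next consider $V=G\chi\rho$ and $V'=G\iota^*\chi\iota$, acting on discrete functions with the norm $\|\cdot\|_h$. Both have norm at most $C$ and rank at most $h^{-3}$. By (7) and Lemma 2(a), $\|V-V'\|\le Ch^c$. Hence $\|V^2-V'^2\|_p\le Ch^{c/2}$. Moreover $V'^2=(G\iota^*)X(\chi\iota)$, so $\|V'^2\|_p\le C\ell^{1/2}$.

By Hölder's inequality again, $\operatorname{tr}V^k-\operatorname{tr}V'^k$ is bounded by a positive power of $h$. Since $\operatorname{tr}V'^k=\operatorname{tr}X^k$ and $\operatorname{tr}X'^k=\operatorname{tr}(\chi K_{Z'})^k$, the claim follows from (12). $\square$

The main term in Proposition 3 depends on the tessellation only through $Z'$. We may therefore use the same $k$ and the same $Z'$ for $\mathcal T$ and for the honeycomb lattice, and subtract.

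**Proof of Theorem 1** The **Order** statement was proved in Section 4. Fix $F$ and a large $d$ with $\zeta(F)\subset B(d)$. For $h\le d^{-40}$ we are in Case A. Compare with one Ising spin if $|F|$ is odd, and with no spin if $|F|$ is even. That is, put $\Delta=L_F-\log M^\triangle$ or $\Delta=L_F$, respectively.

Proposition 3 gives $|\Delta^{(k)}(h)|\le Ch^{c-k}$. Integrating $k-1$ times from $d^{-40}$ gives $|\Delta'(h)|\le C_Fh^{c-1}$. Hence $\Delta(h)=\Delta(0+)+O(h^c)$, with $\Delta(0+)$ finite. By (2), this is the **Magnetisation exponent** statement.

In particular, all correlations converge as $h\downarrow0$, and the odd ones tend to zero. The black phase is obtained from the white one by reversing all colours, and $M_f(h)>0$ for $h>0$. This proves the **Continuous transition** statement. $\square$

**Proof of Theorem 2** Replace $(d,\Lambda)$ by $(d/2,4\Lambda)$, so that both $F$ and $F^\triangle$ satisfy the geometric assumptions of Section 6. Let $\Delta(h)$ be the difference of logarithms in the theorem, and put $h_1=(\log d)^2/d$.

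Expand $L_F-\sum_{f\in F}L_f$ by (4). A closed walk contributes only if it winds around at least two cells of $F$, so all terms with $j<cd$ cancel. The same is true on the honeycomb lattice. Hence
$$|\Delta(h)|\le d^Ce^{-c(\log d)^2}\quad\text{whenever }\operatorname{Re}h\ge h_1/2 .$$
This proves the theorem for $h\ge h_1$. By Cauchy's estimate it also gives $h_1^j|\Delta^{(j)}(h_1)|\le C/d$ for $j<k$.

For $h\le h_1$, every term of $\Delta$ falls under Case A or Case B. Proposition 3 gives $|\Delta^{(k)}(h)|\le Ch^{c-k}$. By Taylor's formula at $h_1$,
$$
|\Delta(h)|\le\frac Cd+C\int_h^{h_1}t^{k-1}t^{c-k}\,dt\le\frac Cd+Ch_1^c\le Cd^{-c/2}. \qquad\square
$$

## 8 Examples

**Proposition 4** *Let $\mathcal T$ be a stationary Poisson line process whose directional distribution is not concentrated on a single direction. Give its lines i.i.d. activities in $[\pi_-,1)$. Then $\mathcal T$ is almost surely homogeneous.*

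**Proof** Write $\zeta(x)$ for the value of $\zeta$ on the cell containing $x$. For $e=(x-x')/|x-x'|$,
$$e\cdot(\zeta(x)-\zeta(x'))=\sum_{l\text{ separates }x,x'}\pi_l\,|\nu_l\cdot e| .$$
This is a compound Poisson variable with bounded non-negative jumps. Its mean is at least $2c|x-x'|$, uniformly in $e$.

Fix $\epsilon>0$. Chernoff bounds and the Borel–Cantelli lemma show that, almost surely, two facts hold for all large $R$. First, every unit disc in $B(R)$ is hit by at most $R^\epsilon$ lines. Second, the sum above is at least $c|x-x'|$ for all integer points $x,x'\in B(R)$ at distance at least $R^\epsilon$. Hence, throughout $B(R)$,
$$e\cdot(\zeta(x)-\zeta(x'))\ge c|x-x'|-CR^\epsilon .$$

So $\Phi$ grows superlinearly, and its subdifferentials cover the plane. Nodes whose tiles meet $B(R)$ lie in $B(CR)$. Those whose tiles meet a given unit disc lie in a disc of radius $CR^\epsilon$, which is hit by at most $CR^{3\epsilon}$ lines. Since $\epsilon$ is arbitrary, (H1) follows.

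For (H2), take as blocks the nodes in squares of side $r=R^{1/200}$ covering $B(CR)$. Almost surely, for large $R$, each square is hit by at most $Cr$ lines. This gives the bound on diameters.

By stationarity, the sums of $W_v$ and of $A_v$ over a square have means proportional to $r^2$. Let $\kappa$ be their ratio. Both sums are Poisson U-statistics of order two with bounded kernels. In the diagram formula for a central moment of order $2p$, each of the $2p$ pairs of lines must share a line with another pair. At most $3p$ distinct lines occur, so the moment is $O(r^{3p})$.

Markov's inequality with large $p$ and the Borel–Cantelli lemma now show that, eventually, all these sums are within $r^{7/4}$ of their means. Thus (H2) holds with $\delta=1/1000$. $\square$

For an isotropic process, the same concentration bounds give $\zeta(x)=\lambda x+o(R)$ uniformly on $B(R)$, for some $\lambda>0$. By Corollary 1, for almost every realisation, the critical two-point function at macroscopic separations is asymptotically proportional to $b_fb_g$ times the Euclidean distance to the power $-1/4$.

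Deterministic examples are given by finitely many families of equally spaced parallel lines, with at least two directions, no triple points, and constant activity in each family. There $\zeta$ is within bounded distance of an invertible linear map, and node counts in squares of side $r$ have errors $O(r)$. So (H1) and (H2) hold. This class includes the square and kagome lattices and de Bruijn's regular pentagrids.

On the square lattice with $\pi_l=1/\sqrt2$, the Hamiltonian reduces to the plain length penalty $\beta N(\gamma)$. At $\beta=\frac12\log2$ its contour weights equal those of the consistent field of Schreiber & Van Lieshout with activity $\sqrt2-1$. In this example the solvable family therefore joins the consistent regime to the low temperature one.

## 9 Discussion and conclusion

We have shown that, for the bending energy $-\log\cos(\theta/2)$, the ordered phase on a homogeneous tessellation ends at an explicit temperature with Ising correlations. On large scales the tessellation and the activities enter only through the map $\zeta$, the constant $\kappa$ and the amplitudes $b_f$.

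Proposition 1 also has an algorithmic use. It allows an arbitrary positive factor on each segment, such as a likelihood term computed from the image gradient. A segment is excluded by giving it weight zero. A set of segments is forced by multiplying their weights by a common variable and extracting the top coefficient by interpolation. The posterior for such data can thus be sampled exactly, one segment at a time, with polynomially many determinants. The pixelwise misclassification term of Schreiber & Van Lieshout is not of this form.

Three limitations should be noted. We make no claim for $\beta<\log2$. Our critical field is the limit from the ordered side, and we have not shown that finite volume fields at $\beta=\log2$ converge to it. Finally, the results do not cover the continuum length-interacting Arak field simulated by Nicholls, or other bending energies. It would also be of interest to show that the critical contours converge to the conformal loop ensemble of the Ising model.
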